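# WHEN DOES IT MATTER WHO IS PLAYING?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

No Shapley-like value is both Efficient and Consistent under every regrouping of the features. We prove that the Shapley value is nevertheless nearly Consistent under most regroupings, with sharp error bounds that do not depend on the number of features. The error is the total squared difference between GroupShapley values and sums of feature Shapley values. For every bounded game, shuffling the features and cutting them into $k$ random groups gives expected error $O(\log^2k/k)$. For every monotone game and every clustering into $r$ clusters, however adversarial, splitting each cluster into $q$ random groups gives expected error $O(\log(2r)/q)$. For every monotone game, the average error over all partitions with prescribed group sizes is $O(\delta)$, where $\delta$ is the share of the largest group. All three rates are optimal. No independence, separability or bound on the order of interactions is assumed.

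## 1 INTRODUCTION AND BACKGROUND

### 1.1 FEATURES, GROUPS AND PLAYERS

Let $G=(N,v)$ be a game on the $n$ features of a model. A partition $\Pi$ of $N$ defines a reduced game $G_\Pi$ whose players are the groups. A group $B\in\Pi$ then has two natural attributions:

$$Z(B)=\mathrm{Sh}_{G_\Pi}([B])\qquad\text{and}\qquad \phi(B)=\sum_{i\in B}\mathrm{Sh}_G(i).$$

The first is its GroupShapley value. *Who are playing the games?* (Anonymous) shows that the second is the only extension to sets satisfying Efficiency, Anonymity, Null Player and Linearity. The Consistency axiom of that paper would make the two equal, which is impossible in general. Its Question 1 asks for which games the conflict disappears, and it proposes the answer as a measure of the limits of Shapley values.

We determine the typical size of the conflict. Define the **Consistency defect**

$$D(G,\Pi)=\sum_{B\in\Pi}\big(Z(B)-\phi(B)\big)^2 .$$

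Since this is a sum, $\sqrt D$ bounds the error of every group at once. The errors add up to zero, so $D/4$ is also the mean squared violation of Consistency over all unions of groups.

### 1.2 MOTIVATION

Exact agreement is exceptional. If $D=0$ for all partitions into two groups, then $S\mapsto v(S)+v(N)-v(N\setminus S)$ must be additive. Two examples show how agreement fails.

**Example 1** (A collision). Let $v(S)=1$ if $\{1,2,3\}\subseteq S$, and $v(S)=0$ otherwise. If exactly two of these three features share a group, the attributions $(2/3,1/3)$ become $(1/2,1/2)$, and $D=1/18$. Otherwise $D=0$.

**Example 2** (A chair and committees). There are $r$ committees of equal size and one chair. A coalition has value 1 if it contains the chair or a strict majority of some committee, and 0 otherwise. As the committees grow, the chair's Shapley value tends to $1/2$. If each committee becomes one player, the chair gets $1/(r+1)$.

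The first failure is rare when there are many groups. The second is more troubling: the chair loses almost everything without being merged with anyone. A model with millions of features might contain so many such structures that nearly every grouping triggers one. We show that this cannot happen.

### 1.3 RELATED LITERATURE

#### 1.3.1 Values of groups

Jullum et al. (2021) prove $Z=\phi$ when the model is additively separable across independent groups, and study other cases by simulation. Marichal et al. (2007) study the value of one merged group among otherwise separate players. We use that quantity in Section 3.2. The Shapley value is known to be the expected Owen value under a symmetric random partition (Casajus, 2009). That identity concerns means and does not bound the defect.

#### 1.3.2 Random minors

Reduced games are called *minors* in the study of constraint satisfaction, and the closest results come from there. Brakensiek et al. (2023) show that a coordinate of a monotone Boolean function with Shapley value at least $\lambda$ keeps expected value at least some $\gamma(\lambda)>0$ under a random pairing of the coordinates. They also show that an adversarial pairing can destroy this value. Banakh & Michno (2026) treat more general influences and functions: under a bound on total influence, a constant fraction of a large influence survives with constant probability.

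For Shapley values of monotone functions, Theorem 3 shows that a random pairing preserves the entire vector, with root mean square error $O(n^{-1/2})$. Our theorems also allow groups of unbounded size, arbitrary initial clusterings, or non-monotone games.

### 1.4 OUR CONTRIBUTIONS

We determine the largest possible expected defect, over all games and all numbers of features, in three settings.

1. **All bounded games.** For $k$ random groups of random sizes it is $\Theta(\log^2k/k)$. For monotone games it is $\Theta(1/k)$ (Theorem 1).
2. **All clusterings.** For monotone games, when each of $r$ arbitrary clusters is split into $q$ random groups, it is $\Theta(\min\{1,\log(2r)/q\})$. It therefore vanishes exactly when $q/\log(2r)\to\infty$ (Theorem 2).
3. **All group sizes.** For monotone games and prescribed sizes at most $\delta n$ it is $O(\delta)$, and equal sizes attain this (Theorem 3).

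Section 2 contains the tools and the first result. Section 3 proves the other two and applies them to feature selection.

## 2 SHAPLEY VALUES AND THE CONSISTENCY DEFECT

### 2.1 NOTATIONS

All games satisfy $v(\emptyset)=0$, and $\bar v(S)=v(N)-v(N\setminus S)$. Empty groups are allowed: they are null players and change no value. We write $A\lesssim B$ if $A$ is at most an absolute constant times $B$. The norm $\|\cdot\|$ is Euclidean, and $y(S)=\sum_{i\in S}y_i$ for a vector $y$.

A *voting game* is a monotone $\{0,1\}$-valued game with $v(N)=1$. It always has $D\le2$. The variation norm of Aumann & Shapley (1974) is

$$V(v)=\min\{v^+(N)+v^-(N): v=v^+-v^-,\ v^\pm\text{ monotone}\}.$$

A monotone game has $V(v)=v(N)$ and equals $\int_0^{v(N)}\mathbf 1[v>s]\,ds$. For a fixed law of $\Pi$, the quantity $(\mathbb E D)^{1/2}$ is a seminorm in $v$. Hence a bound $\mathbb ED\le\varepsilon$ for voting games implies $\mathbb ED\le\varepsilon V(v)^2$ for all games.

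For $p\in[0,1]^N$, let $X_p$ contain each $i$ independently with probability $p_i$. We use the Fourier basis (O'Donnell, 2014, Chapter 8)

$$\chi^p_T(X)=\prod_{i\in T}\frac{\mathbf 1_{i\in X}-p_i}{\sqrt{p_i(1-p_i)}},\qquad \hat v_p(T)=\mathbb E\,v(X_p)\chi_T^p(X_p).$$

We set $\hat v_p(T)=0$ if $p_i\in\{0,1\}$ for some $i\in T$. Parseval's identity says that $\sigma_p^2:=\operatorname{Var}v(X_p)=\sum_{T\ne\emptyset}\hat v_p(T)^2$.

A scalar $t$ stands for the constant vector. With $\partial_iv(X)=v(X\cup i)-v(X\setminus i)$ and $\partial_T=\prod_{i\in T}\partial_i$, we have $\hat v_t(T)=(t(1-t))^{|T|/2}\,\mathbb E\,\partial_Tv(X_t)$.

### 2.2 GAME-THEORETICAL TOOLS

Throughout, $x=\operatorname{logit}t=\log\frac t{1-t}$, so $dx=dt/(t(1-t))$. The formula of Owen (1972) is

$$\mathrm{Sh}_v(i)=\int_0^1\mathbb E\,\partial_iv(X_t)\,dt=\int_{\mathbb R}\mathbb E\big[v(X_t)(\mathbf 1_{i\in X_t}-t)\big]dx. \tag{1}$$

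The next proposition is a standard consequence of Russo's formula and the Poincaré inequality.

**Proposition 1.** For a voting game, let $\mu(x)=\mathbb Ev(X_t)$, and define $x_0$ by $\mu(x_0)=1/2$. Then

$$\mu(x)\le e^{x-x_0},\qquad 1-\mu(x)\le e^{x_0-x},\qquad \int_{\mathbb R}\sigma_t\,dx\le\pi .$$

*Proof.* Since $\partial_iv\in\{0,1\}$,

$$\mu'=t(1-t)\sum_i\mathbb E\,\partial_iv(X_t)=\sum_T|T|\hat v_t(T)^2\ge\mu(1-\mu)=\sigma_t^2.$$

So $\operatorname{logit}\mu$ has slope at least 1, which gives the first two bounds. Also $\int\sigma_t\,dx\le\int_0^1d\mu/\sqrt{\mu(1-\mu)}=\pi$. □

We next compute the effect of one random merger. Its drift is exactly proportional to the gap between the Efficient value $\mathrm{Sh}$ and the Consistent value $(v+\bar v)/2$ of Anonymous.

**Proposition 2** (One merger). Let $(M,u)$ have $m\ge3$ players and values in an interval of length 1. Merge a uniformly random pair $e$ to obtain $u_e$. Let $P_e:\mathbb R^m\to\mathbb R^{m-1}$ add the two coordinates in $e$. Put $\Delta_e=\mathrm{Sh}_{u_e}-P_e\mathrm{Sh}_u$ and $\eta_m=1/\binom m2$.

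(a) We have $\mathbb E\|\Delta_e\|^2\le\eta_m(\lambda_m^2+8)$ with $\lambda_m=3+\log m$. For voting games one may take $\lambda_m=\pi$.

(b) If $y(M)=0$, then

$$\mathbb E\langle P_ey,\Delta_e\rangle=\eta_m\sum_iy_i\Big(\mathrm{Sh}_u(i)-\frac{u(i)+\bar u(i)}2\Big).$$

*Proof.* (a) Apply (1) to both games. For $l\notin e$, and for the merged player, this gives

$$\Delta_e(l)=\int_0^1t(1-t)\,\mathbb E\,\partial_{e\cup l}u(X_t)\,dt,\qquad \Delta_e([e])=\int_0^1(1-2t)\,\mathbb E\,\partial_eu(X_t)\,dt .$$

View the first integral as a vector indexed by triples. By Minkowski and Parseval its norm is at most $\int_0^1\sigma_t(t(1-t))^{-1/2}dt\le\pi/2$. Each triple occurs three times, so these terms contribute at most $3\pi^2/4<8$ to $\sum_e\|\Delta_e\|^2$.

The second integral, as a vector indexed by pairs, has norm at most $\int\sigma_t\,dx$. This is at most $\pi$ for voting games. For other games, use this estimate only for $t\in[1/m,1-1/m]$, where it gives at most $\log m$. On the rest use $|\partial_eu|\le2$, which gives at most $\frac4m\binom m2^{1/2}<3$.

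(b) Put $a_m(s)=(s-1)!(m-s-1)!/(m-1)!$. For $y(M)=0$, Shapley's formula gives

$$\langle y,\mathrm{Sh}_u\rangle=\sum_{\emptyset\ne S\ne M}a_m(|S|)\,y(S)u(S).$$

Apply this to $u_e$ and $P_ey$, and average over $e$. For $|S|=s$, the coefficient of $y(S)u(S)$ is

$$\eta_m\binom{m-s}2a_{m-1}(s)+\eta_m\binom s2a_{m-1}(s-1).$$

The first term equals $\frac{m-s}ma_m(s)$, but is absent when $s=m-1$. The second equals $\frac sma_m(s)$, but is absent when $s=1$. Each absent amount is $\eta_m/2$. Therefore

$$\mathbb E\langle P_ey,\mathrm{Sh}_{u_e}\rangle=\langle y,\mathrm{Sh}_u\rangle-\frac{\eta_m}2\sum_iy_i\big(u(i)+\bar u(i)\big).$$

For any $z$ we have $\mathbb E\langle P_ey,P_ez\rangle=\langle y,z\rangle+\eta_m\sum_{i\ne j}y_iz_j=(1-\eta_m)\langle y,z\rangle$. Take $z=\mathrm{Sh}_u$ and subtract. □

### 2.3 CONSISTENCY FOR ALL BOUNDED GAMES

**Theorem 1.** Let $2\le k\le n$. Put the features in uniformly random order, and cut at a uniformly random set of $k-1$ of the $n-1$ gaps. If $v$ takes values in an interval of length 1, then

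$$\mathbb ED(G,\Pi)\lesssim\frac{\log^2k}k .$$

Every game also satisfies $\mathbb ED\lesssim V(v)^2/k$. For every $k$, both bounds are attained up to absolute constants.

*Proof.* **Upper bounds.** Start from singletons and repeatedly merge a uniformly random pair of groups. By Kingman (1982), when $k$ groups remain, a partition with sizes $n_1,\dots,n_k$ has probability $k!\prod_j n_j!\big/\big(n!\binom{n-1}{k-1}\big)$. Counting orders and cuts shows that this is the law in the theorem.

Let $y_m$ be the vector of errors $Z(B)-\phi(B)$ when $m$ groups remain. Its coordinates sum to zero, $y_n=0$, and $y_{m-1}=P_ey_m+\Delta_e$. The bracket in Proposition 2(b) has absolute value at most 2. Conditionally on the current partition, therefore,

$$\mathbb E\|y_{m-1}\|^2\le(1-\eta_m)\|y_m\|^2+4\eta_m\sqrt m\,\|y_m\|+\eta_m(\lambda_m^2+8).$$

Put $A^2=\max_{k\le m\le n}\mathbb E\|y_m\|^2$. Summing gives

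$$A^2\le4A\sum_{m>k}\eta_m\sqrt m+\sum_{m>k}\eta_m(\lambda_m^2+8)\lesssim\frac A{\sqrt k}+\frac{\lambda_k^2}k .$$

Thus $A^2\lesssim\lambda_k^2/k$. Reductions of voting games are voting games, so both upper bounds follow.

**Lower bounds.** Fix $k$ and let $n\to\infty$. The shares $w_j=|B_j|/n$ converge in law to a uniform point of the simplex. In Example 1, the probability that $D=1/18$ tends to

$$3k\,\mathbb E\,w_1^2(1-w_1)=\frac{6(k-1)}{(k+1)(k+2)}\ge\frac1k.$$

This proves sharpness of the second bound, and of the first for bounded $k$.

For large $k$, take $n$ even and signs $\epsilon_i=\pm1$ with $\epsilon(N)=0$. For $p=|X|/n\in(0,1)$, set

$$\zeta(X)=\frac{\epsilon(X)}{\sqrt{np(1-p)}},\qquad v(X)=\Big(\frac12-p\Big)\cos\zeta(X),$$

and let $v(\emptyset)=v(N)=0$. The symmetries of this game act transitively on the features, so $\phi=0$ and $\mathbb ED=k\,\mathbb EZ(B_1)^2$. Since $v(N\setminus X)=-v(X)$,

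$$Z(B_1)=\frac2k\sum_{s=1}^{k-1}\operatorname{avg}\{v(X):X\text{ is a union of $s$ groups including }B_1\}.$$

By the central limit theorem for sampling without replacement, the limit of $(\epsilon(B_j)/\sqrt n)_j$ is, given $w$, centered Gaussian with covariance $\operatorname{diag}(w)-ww^{\mathsf T}$. The variable $Z(B_1)$ is a bounded, almost surely continuous function of this vector and $w$. We may therefore compute in the limit.

Given $w$, the variables $\zeta(B_1)$ and $\zeta(X)$ are standard Gaussians with squared correlation $\rho^2=\frac{w_1(1-p)}{(1-w_1)p}$. Hence

$$\mathbb E[(1-\zeta(B_1)^2)\cos\zeta(X)\mid w]=e^{-1/2}\rho^2.$$

Put $F=(1-w_1)(1-\zeta(B_1)^2)$, so that $\mathbb EF^2\le2$. Exchangeability gives $\mathbb E[w_1\mid p]=p/s$ and $\mathbb Ep=s/k$. Thus

$$\mathbb E[Z(B_1)F]=\frac{e^{-1/2}}k\sum_{s=1}^{k-1}\frac{\mathbb E[(1-2p)(1-p)]}s\ge\frac{e^{-1/2}(\log k-3)}k .$$

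For $\log k>3$, Cauchy–Schwarz gives $\lim_n\mathbb ED\ge(\log k-3)^2/(2ek)$. □

**Remark 1** (Why the sizes are random). Take $k\ge2$ groups of equal size $c\ge2$. Let $v(X)=1$ if $1\in X$ and $c$ divides $|X|$, and $v(X)=0$ otherwise. The group of feature 1 has $Z=1$, while $\mathrm{Sh}_G(1)=1/c$. Its error is $(1-\frac1c)\frac{n-c}{n-1}\ge\frac14$ for every such partition. So boundedness alone does not suffice for fixed sizes.

## 3 GROUPSHAPLEY VALUES

In practice the groups come from a clustering, or their sizes are chosen in advance. For monotone games, and more generally for games of bounded variation, both constraints can be allowed.

### 3.1 ARBITRARY CLUSTERINGS

**Theorem 2.** Let $N=N_1\sqcup\dots\sqcup N_r$ be any clustering, possibly chosen with full knowledge of $v$. Let $q\ge2$, and give each feature an independent uniform label in $\{1,\dots,q\}$. Let $\Pi$ group together the features with the same cluster and the same label. Then

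$$\mathbb ED(G,\Pi)\lesssim V(v)^2\min\Big\{1,\frac{\log(2r)}q\Big\}.$$

For all $r$ and $q$, some voting game and clustering attain this up to an absolute constant.

*Proof.* We may take $v$ to be a voting game. Put $L=\log(2r)$. Since $D\le2$, we may assume $q\ge600L$. Choose an integer $a\ge1$ with $200L\le qe^{-a}\le600L$, and let $J=[-a,a]$.

Index the groups $B_g$ by pairs $g=(c,j)$ of a cluster and a label, and let $c(i)$ be the cluster of $i$. Give each index an independent uniform arrival time in $(0,1)$. Let $p_c(x)$ be the fraction of the $q$ indices of cluster $c$ that arrive before $t$. Given the set $S$ of arrived indices, the union $B_S$ of their groups has the product law with probabilities $p_{c(i)}(x)$.

Put $\omega(x)=\max_c|\operatorname{logit}p_c(x)-x|$, and let $0<u\le1$. If $|p_c-t|\le\frac u4\min(t,1-t)$ for all $c$, then $\omega(x)<u$. Chernoff's bound therefore gives

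$$\Pr(\omega(x)\ge u)\le\exp\big(L-qe^{-|x|}u^2/96\big). \tag{2}$$

In particular,

$$\Pr(\omega(x)\ge1)\le\exp(-qe^{-|x|}/200)\qquad(x\in J). \tag{3}$$

**Step 1: truncation.** Let $Z^\circ$, $\mathrm{Sh}^\circ$ and $\phi^\circ$ be the values obtained by restricting (1) to $x\in J$. The numbers $Z(B_g)-Z^\circ(B_g)$ lie in $[0,2e^{-a}]$ and sum to at most 1. So their squares sum to at most $2e^{-a}$.

The same holds for $\mathrm{Sh}(i)-\mathrm{Sh}^\circ(i)$. Two features share a group with probability at most $1/q$, so $\mathbb E\sum_g(\phi(B_g)-\phi^\circ(B_g))^2\le2e^{-a}+1/q$. It remains to compare $Z^\circ$ with $\phi^\circ$.

**Step 2: the contents of the other groups.** Fix $g$ and condition on $B_g=C$. Then $Z^\circ(B_g)$ is an average, with total weight at most 1, of

$$f(B_S)=v(B_S\cup C)-v(B_S)\in\{0,1\}$$

over sets $S$ of the other indices.

First fix the number of indices that $S$ has in each cluster. For two such sets $S,S'$, the pairs $(\mathbf 1_{i\in B_S},\mathbf 1_{i\in B_{S'}})$ are independent over $i\notin C$. Their correlations $\rho_{c(i)}$ depend only on the cluster. Omitting deterministic coordinates,

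$$\operatorname{Cov}\big(f(B_S),f(B_{S'})\big)=\sum_{T\ne\emptyset}\hat f(T)^2\prod_{i\in T}\rho_{c(i)} .$$

Now let $S,S'$ be independent and uniform with the given counts. The $\rho_c$ are independent and bounded by 1 in absolute value. The hypergeometric mean and variance give $\mathbb E\rho_c=0$ and $\mathbb E\rho_c^2=1/(q_c-1)$, where $q_c\in\{q-1,q\}$ counts the available labels. So each product has mean at most $1/(q-2)$.

The average of $f(B_S)$ over these $S$ thus has variance at most $\mathbb Ef/(q-2)$. Average over the counts, using convexity of the variance. With $z_g=\mathbb E[Z^\circ(B_g)\mid B_g]$, we get

$$\sum_g\mathbb E\big(Z^\circ(B_g)-z_g\big)^2\le\sum_g\frac{\mathbb Ez_g}{q-2}\le\frac1{q-2}.$$

**Step 3: the contents of the group itself.** For $g=(c,j)$, the set $B_g$ is a $(1/q)$-random subset of $N_c$. Expand $z_g-\phi^\circ(B_g)$ in the basis $\chi_T^{1/q}(B_g)$, $T\subseteq N_c$. We bound the sum of squared coefficients over all $g$ and $T$.

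For $T=\emptyset$, symmetry between labels shows that $\mathbb Ez_g$ and $\mathbb E\phi^\circ(B_g)$ lie in $[0,1/q]$. Each family sums to at most 1, so the contribution is at most $2/q$.

For $T\ne\emptyset$ and $0<p_c<1$, independence across features gives

$$\mathbb E[\chi_T^{1/q}(B_g)\mid S,B_S]=\rho_\pm^{|T|}\chi^p_T(B_S),$$

with the correlations

$$\rho_+=\sqrt{\frac{1-p_c}{(q-1)p_c}}\ \ \text{if }g\in S,\qquad \rho_-=-\sqrt{\frac{p_c}{(q-1)(1-p_c)}}\ \ \text{if }g\notin S .$$

If $p_c\in\{0,1\}$, the conditional expectation is zero. Since $\Pr(g\in S\mid p)=p_c$, formula (1) yields

$$\hat z_g(T)=\int_J\mathbb E\Big[\hat v_p(T)\Big(p_c(1-t)\rho_+^{|T|}-(1-p_c)t\rho_-^{|T|}\Big)\Big]dx. \tag{4}$$

For $|T|\ge2$, the inner bracket is at most $1/(q-1)$ in absolute value, because $|\rho_\pm|\le1$. The additive function $\phi^\circ$ has no such coefficients. Each $T$ occurs for at most $q$ indices $g$, so Minkowski and Parseval give

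$$\Big(\sum_g\sum_{|T|\ge2}\hat z_g(T)^2\Big)^{1/2}\le\frac{\sqrt q}{q-1}\int_J\mathbb E\sigma_{p(x)}\,dx .$$

If $\omega(x)<1$, monotonicity and Proposition 1 give

$$\sigma_p^2\le\min\{\mu(x+1),1-\mu(x-1)\}\le e^{1-|x-x_0|}.$$

By (3), $\int_J\Pr(\omega(x)\ge1)\,dx\le400e^a/q\lesssim1$. So the integral is $O(1)$, and these coefficients contribute $O(1/q)$.

For $T=\{i\}$, formula (4) becomes $\hat z_g(\{i\})=y_i/\sqrt{q-1}$, where

$$y_i=\int_J\mathbb E\big[v(X_p)(\mathbf 1_{i\in X_p}-p_{c(i)})\big]dx .$$

The corresponding coefficient of $\phi^\circ$ is $\mathrm{Sh}^\circ(i)\sqrt{q-1}/q$. Singletons thus contribute $\frac q{q-1}\|y-(1-\frac1q)\mathrm{Sh}^\circ\|^2$. As $\|\mathrm{Sh}^\circ\|\le1$, the upper bound will follow from

$$\|y-\mathrm{Sh}^\circ\|\lesssim\sqrt{L/q}. \tag{5}$$

**Step 4: proof of (5).** Take independent uniform variables $U_i\in(0,1)$, independent of the arrival times. Put

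$$X(x)=\{i:U_i<t\},\qquad X'(x)=\{i:U_i<p_{c(i)}(x)\}.$$

For a constant $p$ we have $\mathbb E[1-2U_i\mid\mathbf 1_{U_i<p}]=\mathbf 1_{U_i<p}-p$. Cut $J$ into $2a$ unit intervals $I$. Then $y-\mathrm{Sh}^\circ=\sum_Ib_I$, where

$$b_I(i)=\mathbb E[(1-2U_i)h_I],\qquad h_I=\int_I\big(v(X'(x))-v(X(x))\big)dx .$$

We treat $I=[-\ell,-\ell+1]$ and write $s=e^{-\ell}$. The interval $[\ell-1,\ell]$ is its mirror image, with $U_i,t,p_c$ replaced by $1-U_i,1-t,1-p_c$.

Let $\theta=\max(t,p_1,\dots,p_r)$ at the right endpoint of $I$. Given the arrival times, $h_I$ depends on $U_i$ only through $\min(U_i,\theta)$. Under this conditioning, the variables $\mathbb E[1-2U_i\mid\min(U_i,\theta)]$ are independent and centered, with variance at most $2\theta$. Bessel's inequality, followed by Cauchy–Schwarz over the arrival times, gives

$$\|b_I\|^2\le2\,\mathbb E\theta\;\mathbb Eh_I^2 .$$

Here $\mathbb E\theta\lesssim s$, because

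$$\mathbb E\max_cp_c\le\frac1q\log\big(r\,\mathbb Ee^{qp_1}\big)\le \frac Lq+(e-1)t.$$

Let $Y$ be the point where $v(X(x))$ jumps from 0 to 1. It has distribution function $\mu$ and is independent of $\omega$. The set $K=\{x\in I:v(X'(x))\ne v(X(x))\}$ is an interval on one side of $Y$, of length $|h_I|\le1$. Hence

$$h_I^2\le2\int_K\min(1,|x-Y|)\,dx .$$

Moreover $X(x-\omega(x))\subseteq X'(x)\subseteq X(x+\omega(x))$, so $x\in K$ forces $\omega(x)\ge|x-Y|$. Condition on $Y$, and use (2) where $|x-Y|<1$ and (3) elsewhere. With $P_I=\Pr(\operatorname{dist}(Y,I)<1)$, this gives

$$\mathbb Eh_I^2\le4P_I\int_0^\infty u\min\{1,e^{L-qsu^2/96}\}\,du+2e^{-qs/200}\lesssim\frac{P_IL}{qs}+\frac1{(qs)^2}.$$

Consequently

$$\|b_I\|\lesssim\sqrt{P_IL/q}+\frac1{q\sqrt s}.$$

The exponential tails in Proposition 1 give $\sum_I\sqrt{P_I}\lesssim1$. The second terms sum to $O(e^{a/2}/q)=O(q^{-1/2})$. This proves (5), and with it the upper bound.

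**Sharpness.** Place the three features of Example 1 in one cluster. Then $\mathbb ED=\frac1{6q}(1-\frac1q)\ge\frac1{12q}$, which suffices for bounded $r$.

For large $r$, use Example 2 with the committees as clusters, and add the chair to the first cluster. Let $B$ be the chair's group, and let the committees grow. Then $\phi(B)\ge\frac12-o(1)$. By the law of large numbers,

$$\mathbb EZ(B)\le\mathbb E\min_{2\le c\le r}T_c+o(1),$$

where $T_c$ is the time at which $\lfloor q/2\rfloor+1$ indices of cluster $c$ have arrived.

The $T_c$ are independent with law $\mathrm{Beta}(\lfloor q/2\rfloor+1,\lceil q/2\rceil)$. They satisfy $\mathbb E|T_c-\frac12|\le q^{-1/2}$. By Stirling's formula, their density at $\frac12-u$ is $\gtrsim\sqrt q\,e^{-4qu^2}$ for $0\le u\le\frac14$.

Put $\varepsilon=\frac18\min\{1,\sqrt{(\log r)/q}\}$, so that $q^{-1/2}\le8\varepsilon$. Integrating the density over $u\in[\varepsilon,2\varepsilon]$ gives $\Pr(T_c\le\frac12-\varepsilon)\gtrsim r^{-1/4}$. For $r$ above an absolute constant,

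$$\mathbb E\min_{c\ge2}T_c\le\tfrac12-\varepsilon+9\varepsilon\Pr\big(T_2>\tfrac12-\varepsilon\big)^{r-2}\le\tfrac12-\tfrac\varepsilon2 .$$

Jensen's inequality gives $\mathbb ED\ge\varepsilon^2/4-o(1)$. □

### 3.2 PRESCRIBED GROUP SIZES

We use the standard decomposition of functions on subsets of an $m$-element set (see Filmus & Mossel, 2019). For $0\le d\le m/2$, let $H_d$ be spanned by the permuted copies of

$$h_d(X)=\prod_{i=1}^d(\mathbf 1_{2i-1\in X}-\mathbf 1_{2i\in X}).$$

The $H_d$ are absolutely irreducible, pairwise non-isomorphic representations of the symmetric group. The functions on $b$-element subsets form the orthogonal sum of the restrictions of $H_d$, for $d\le\min(b,m-b)$. We call $d$ the degree. By Schur's lemma, an inequality between two permutation-invariant quadratic forms need only be checked on the functions $\alpha(|X|)h_d(X)$.

**Proposition 3.** Partition $m$ features uniformly at random into labeled groups of prescribed sizes at most $\varepsilon m$. Let $S$ contain each index independently with probability $t\in(0,1)$, and let $B_S$ be the union of the chosen groups. For every set function $f$,

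$$\operatorname{Var}_\Pi\big(\mathbb E_Sf(B_S)\big)\le24\varepsilon\,\mathbb Ef(B_S)^2 .$$

*Proof.* Take $f=\alpha(|X|)h_d(X)$. If $d=0$, the left side is zero.

Suppose $d>m/4$, and fix $\Pi$. Among the $d$ pairs defining $h_d$, choose a maximal family such that no group meets two of its pairs. Let $\nu$ be its size. At most $2\nu$ groups meet this family, and every one of the $d$ pairs meets one of those groups. So $2\nu\varepsilon m\ge d$, and $\nu>1/(8\varepsilon)$. The chosen pairs are split by $B_S$ independently, each with probability at most $1/2$. Hence $\Pr_S(f\ne0)\le2^{-\nu}\le8\varepsilon$, and Cauchy–Schwarz finishes this case.

Suppose $1\le d\le m/4$, and condition on the groups of features $3,\dots,2d$. Let $w_j\le2\varepsilon$ be the share of the remaining places that lie in group $j$. Put $s_j=\mathbf 1_{j\in S}$ and $W=\sum_jw_js_j$.

Features 1 and 2 fall in distinct groups $j,l$ with probability proportional to $w_jw_l$. Then $f(B_S)=\beta(S)(s_j-s_l)$, where $\beta$ does not depend on $j,l$. If they share a group, $f(B_S)=0$. Set

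$$\gamma_j=\mathbb E[\beta(S)(s_j-W)],\qquad\Gamma=\sum_jw_j\gamma_j^2,\qquad R=\sum_jw_j\gamma_js_j .$$

After summing over $j,l$, it suffices to show that $\Gamma\le24\varepsilon\,\mathbb E[\beta^2W(1-W)]$.

We have $\sum_jw_j\gamma_j=0$ and $\Gamma=\mathbb E[\beta R]$, and $R=0$ whenever $W\in\{0,1\}$. By Cauchy–Schwarz it is enough to prove

$$\mathbb E\frac{R^2}W+\mathbb E\frac{R^2}{1-W}\le24\varepsilon\Gamma\qquad(0/0:=0).$$

The event $W\ge t/2$ contributes at most $\frac2t\mathbb ER^2\le4\varepsilon\Gamma$ to the first term. Elsewhere use $R^2/W\le\sum_jw_j\gamma_j^2s_j$. Conditioning on $s_j=1$ can only increase $W$, so Chebyshev's inequality gives

$$\mathbb E[s_j\mathbf 1_{W<t/2}]\le t\Pr(W<t/2)\le8\varepsilon.$$

The first term is thus at most $12\varepsilon\Gamma$. Replacing $S$ by its complement bounds the second. □

**Theorem 3.** Let $\Pi$ be uniform among the partitions with prescribed sizes $n_1,\dots,n_k\le\delta n$. Then

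$$\mathbb ED(G,\Pi)\lesssim\delta\,V(v)^2 .$$

For $k\ge2$ equal groups of size at least 2, some voting game has $\mathbb ED\ge1/(24k)$.

*Proof.* We may assume that $v$ is a voting game and $\delta\le1/2$. Put $z_j=\mathbb E[Z(B_j)\mid B_j]$. For $|C|=c$, let $y(C)$ be the Shapley value of $[C]$ when only $C$ is merged:

$$y(C)=\frac1{n-c+1}\Big(\sum_{b\ge c}\ \operatorname*{avg}_{|X|=b,\ X\supseteq C}v(X)-\sum_{b\le n-c}\ \operatorname*{avg}_{|X|=b,\ X\cap C=\emptyset}v(X)\Big). \tag{6}$$

We compare $Z(B_j)$, $z_j$, $y(B_j)$ and $\phi(B_j)$ in turn.

**Step 1.** Condition on $B_j=C$. Apply Proposition 3 on $N\setminus C$ with $\varepsilon=2\delta$ and $f(X)=v(X\cup C)-v(X)\in\{0,1\}$. Integrating over $t$ gives

$$\sum_j\mathbb E(Z(B_j)-z_j)^2\le48\delta\sum_j\mathbb Ez_j=48\delta .$$

**Step 2.** Let $f_1(b)$ and $f_0(b)$ be the averages of $v(X\cup C)$ and $v(X)$ over $b$-subsets of $N\setminus C$. Both are nondecreasing with values in $[0,1]$. We have $z_j=\mathbb E(f_1-f_0)(W_j)$, where $W_j$ counts the features before group $j$ in a random order of the groups. Replacing $W_j$ by a uniform element of $\{0,\dots,n-c\}$ gives $y(C)$.

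Lay the groups out in random order, and pick a uniform position in $\{0,\dots,n-1\}$. Swap the group covering that position with group $j$. The new order is uniform, because the identity of the covering group is independent of the order. In the new order, $W_j$ is within $2\delta n$ of the chosen position.

So the distribution function of $W_j$ is within $3\delta$ of the uniform one on $\{0,\dots,n-c\}$. It follows that $|z_j-y(B_j)|\le6\delta$. Telescoping in (6) gives $\mathbb Ey(B_j)\le n_j/(n-n_j+1)\le2n_j/n$. Therefore

$$\sum_j\mathbb E(z_j-y(B_j))^2\le6\delta\sum_j\mathbb E(z_j+y(B_j))\le18\delta .$$

**Step 3.** Let $C$ be a uniform $c$-subset, with $1\le c\le n/2$. We claim that

$$\mathbb E(y(C)-\phi(C))^2\lesssim(c/n)^2. \tag{7}$$

Decompose $v$ by degree on each slice $\{|X|=b\}$. The degree-zero parts give the mean of $y-\phi$, which is at most $2c/n$ in absolute value. For $0<b<n$, let $\tau_b$ be the standard deviation of $v$ on the slice, and put $\kappa_b=\frac1b+\frac1{n-b}$. We show that the rest of slice $b$ contributes $O(\frac cn\kappa_b\tau_b)$ in $L^2$.

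*Degrees at least two.* Averaging over $b$-sets containing $C$ sends $h_d$ to $\frac{(n-b)_d}{(n-c)_d}h_d(C)$, where $(\cdot)_d$ is the falling factorial. The mean square of $h_d$ on slice $b$ is $2^d(b)_d(n-b)_d/(n)_{2d}$. So this averaging multiplies norms in degree $d\ge2$ by

$$\Big(\frac{(c)_d(n-b)_d}{(b)_d(n-c)_d}\Big)^{1/2}\le\frac cb .$$

By complementation, averaging over $b$-sets disjoint from $C$ multiplies them by at most $c/(n-b)$. These degrees do not affect $\phi$, as the case $c=1$ of (6) shows. They contribute at most $\frac{2c}n\kappa_b\tau_b$.

*Degree one.* This part has the form $\alpha(X)=\sum_{i\in X}\alpha_i$ with $\alpha(N)=0$. By (6) and its case $c=1$, its contribution to $y(C)-\phi(C)$ is

$$\alpha(C)\Big(\frac{(n-b)\mathbf 1_{b\ge c}+b\mathbf 1_{b\le n-c}}{(n-c)(n-c+1)}-\frac1{n-1}\Big).$$

Also $\mathbb E\alpha(C)^2\le Q\tau_b^2$, where $Q=\frac{c(n-c)}{b(n-b)}$. If $c\le b\le n-c$, then $Q\le1$ and the bracket is $O(c/n^2)$. Otherwise the bracket is $O(1/n)$ and $\sqrt Q\le Q\le c\kappa_b$. Both cases give $O(\frac cn\kappa_b\tau_b)$.

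Conditioning on $|X_t|$ shows that $\sigma_t\ge\sum_b\Pr(|X_t|=b)\,\tau_b$. A beta integral gives $\int\Pr(|X_t|=b)\,dx=\kappa_b$. So $\sum_b\kappa_b\tau_b\le\pi$ by Proposition 1, and (7) follows.

Since $\sum_j(n_j/n)^2\le\delta$, the three steps prove the upper bound. For equal sizes $c=n/k\ge2$, Example 1 has

$$\mathbb ED=\frac1{18}\cdot\frac{3(c-1)(n-c)}{(n-1)(n-2)}\ge\frac1{24k}.\qquad\square$$

### 3.3 FEATURE SELECTION

**Corollary 1.** Let $v$ be monotone with $v(N)=1$. In the settings of Theorems 1, 2 and 3, put $\varepsilon=1/k$, $\log(2r)/q$ and $\delta$, respectively. For every $\gamma>0$, with probability at least $1-O(\varepsilon/\gamma^2)$,

$$\Big|Z(B)-\max_{i\in B}\mathrm{Sh}_G(i)\Big|\le\gamma\qquad\text{for all nonempty }B\in\Pi .$$

*Proof.* The Shapley values are nonnegative, so

$$\Big(\phi(B)-\max_{i\in B}\mathrm{Sh}_G(i)\Big)^2\le\sum_{i\ne i'\in B}\mathrm{Sh}_G(i)\,\mathrm{Sh}_G(i').$$

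Two given features share a group with probability at most $\sum_{m>k}\eta_m=2/k$, $1/q$ and $\delta$, respectively. So the right side, summed over $B$, has mean $O(\varepsilon)$. Combine this with the theorems and Markov's inequality. □

Selecting groups by their GroupShapley values therefore keeps every important feature, and every important group contains one.

**Question 1.** Can $\delta$ in Theorem 3 be replaced by $\sum_j(n_j/n)^2$?

**Remark 2** (The norm). The theorems control attributions that stand out above the error level. They do not give small relative errors for tiny attributions, and they fail in $\ell_1$. Take the unanimity game on $q$ features, with one cluster and $q$ labels. About $q/e$ groups are singletons. Each has $\phi=1/q$ and $Z\approx1/((1-e^{-1})q)$, so the $\ell_1$ error stays bounded away from zero.

**Remark 3** (Clustering still matters). Grouping redundant features is meant to change attributions, in order to remove the Vanishing Effect described by Anonymous. Theorem 2 shows when that benefit is lost. If each true cluster is scattered at random over many more than $\log(2r)$ groups, GroupShapley returns approximately to the feature-level answer.

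## 4 CONCLUSION

Efficiency and Consistency cannot hold together for every choice of players. For a typical choice, the Shapley value satisfies the first exactly and the second up to an error that is small however many features there are. We found the optimal order of this error for bounded games, for random refinements of arbitrary clusterings, and for groups of bounded share. Under these random groupings, no game in the stated classes makes large changes in attribution common.

## 5 ETHICS STATEMENT

The work is purely mathematical and uses no data. Its guarantees concern random groupings and do not certify a grouping selected by an interested party.

## REFERENCES

Anonymous. Who are playing the games? Manuscript under double-blind review.

Robert J. Aumann and Lloyd S. Shapley. *Values of Non-Atomic Games*. Princeton University Press, 1974.

Demian Banakh and Katzper Michno. Boolean PCSPs through the lens of Fourier analysis. *arXiv:2604.22742*, 2026.

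Joshua Brakensiek, Venkatesan Guruswami, and Sai Sandeep. Conditional dichotomy of Boolean ordered promise CSPs. *TheoretiCS*, 2, 2023. arXiv:2102.11854.

André Casajus. The Shapley value, the Owen value, and the veil of ignorance. *International Game Theory Review*, 11(4):453–457, 2009.

Yuval Filmus and Elchanan Mossel. Harmonicity and invariance on slices of the Boolean cube. *Probability Theory and Related Fields*, 175:721–782, 2019.

Martin Jullum, Annabelle Redelmeier, and Kjersti Aas. groupShapley: Efficient prediction explanation with Shapley values for feature groups. *arXiv:2106.12228*, 2021.

J. F. C. Kingman. The coalescent. *Stochastic Processes and their Applications*, 13(3):235–248, 1982.

Jean-Luc Marichal, Ivan Kojadinovic, and Katsushige Fujimoto. Axiomatic characterizations of generalized values. *Discrete Applied Mathematics*, 155(1):26–43, 2007.

Ryan O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

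Guillermo Owen. Multilinear extensions of games. *Management Science*, 18(5):64–79, 1972.
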